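# Rigidity and solvability of Lipschitz-like quadratic models for finite-dimensional generalized equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized equations, Lipschitz-like mappings, Quadratic maps, Error bounds, Semilocal convergence.

**2010 AMS:** 49J53, 65K10, 90C33, 14P10

## Abstract

Let $f$ be a twice differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^m$. The superquadratic method for $0\in f(x)+\mathcal F(x)$ replaces $f$ by its quadratic Taylor polynomial, and its semilocal analysis assumes that this model has a Lipschitz-like inverse. We show that such an assumption constrains the quadratic term.

If $\mathcal F$ is a constant pointed closed convex cone and the model is uniformly regular over a ball, then every right-hand side admits an inexact Newton step whose second-order term is bounded independently of $\|\nabla^2f\|$. The bound depends on the dimension, the cone, the tolerance, the regularity constants and the norm of the Jacobian at the centre. It follows that a possibly nonconvex quadratic system over such a cone has a global Hoffman error bound, uniform in the right-hand side, exactly when the bound is realized by Newton steps on which the quadratic term vanishes. In particular, a quadratic bijection of $\mathbb R^n$ with Lipschitz inverse is affine.

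For square systems of equations we bound $\nabla^2f$ explicitly and, when $\nabla^2f$ is Hölder continuous, deduce semilocal convergence of Newton's method. Finally, for semialgebraic convex cones and polyhedral variational inequalities, a quadratic model that is regular at every point is solvable for every right-hand side.

## 1. Introduction

In what follows $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry their Euclidean norms, $\Omega\subseteq X$ is open, $f:\Omega\to Y$ is twice differentiable, and $\mathcal F:X\rightrightarrows Y$ has closed graph. We consider the generalized equation

$$0\in f(x)+\mathcal F(x).\tag{1.1}$$

If $\mathcal F\equiv K$ is a closed convex cone, (1.1) covers systems of equations, inequalities and matrix inequalities. If $\mathcal F=N_C$ is the normal cone mapping of a convex set, it is a variational inequality.

Newton's method [7, 23] takes its step from the set

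$$\mathcal S(x):=\{d:\ 0\in f(x)+\nabla f(x)d+\mathcal F(x+d)\}.$$

Geoffroy and Piétrus [11] use instead the quadratic model

$$T_x(u):=f(x)+\nabla f(x)(u-x)+\tfrac12\nabla^2f(x)(u-x)^2+\mathcal F(u)$$

and the set $\mathcal D(x):=\{d:\ 0\in T_x(x+d)\}$. Rashid and Ali [21] add the following selection rule.

---

**Algorithm 1** (The modified superquadratic method [21])

- Step 0. Fix $\eta\ge1$ and $x_0$, and let $k=0$.
- Step 1. Stop if $x_k$ solves (1.1).
- Step 2. Find $d_k\in\mathcal D(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D(x_k))$.
- Step 3. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

---

The semilocal criterion of [21, Theorem 3.3] involves a Lipschitz-like constant $M$ of $T_{\bar x}^{-1}$ on given balls and the Hölder constant $L$ of $\nabla^2f$. The size of $\nabla^2f$ does not appear in it, although the proof takes $\nabla f$ to be Hölder continuous with the same constant $L$. The semilocal criteria for Newton's method in [18, 20, 22, 23] do need a modulus of continuity of $\nabla f$. This suggests that a quadratic subproblem is worth its cost because it handles strongly curved problems on which Newton steps are useless.

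Our purpose is to examine this expectation. For conic systems, it turns out that regularity of the quadratic model itself produces Newton steps along which the curvature is controlled. Call $T_x$ *$M$-regular* on a set if its inverse is pseudo-Lipschitz, with modulus at most $M$, at every point of the graph over that set. We prove the following.

- **Newton steps with controlled curvature** (Theorem 3.1, the main result). Let $\mathcal F\equiv K$ be pointed, let $T_x$ be $M$-regular on $\mathbb B(x,r)$, and let $M\|\nabla f(x)\|\le\kappa$. For all $y\in Y$ and $\varepsilon>0$ there is $d$ with
$$\|d\|\le M\|y\|,\qquad \operatorname{dist}(y,\nabla f(x)d+K)\le\varepsilon\|y\|,\qquad\|\nabla^2f(x)d^2\|\le\frac{cM}{r}\|y\|^2.$$
Here $c$ depends only on $n,K,\kappa,\varepsilon$, while $\|\nabla^2f(x)\|$ may be arbitrarily large.
- **A converse to Hoffman's bound** (Corollary 3.2). A quadratic system over a pointed cone has a global error bound with constant $M$, for all right-hand sides, if and only if the bound is always realized by a Newton step that annihilates the quadratic term.
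- **Semilocal criteria with no assumed bound on $\nabla^2f$** (Section 3.2). For square systems of equations, the Lipschitz-like hypothesis of [21] gives an explicit bound on $\nabla^2f(\bar x)$. If $\nabla^2f$ is Hölder continuous and the residual is small, Newton's method then converges. For a pointed cone with interior and an $M$-regular model, similar conditions give one Newton step that solves (1.1) exactly. These criteria depend on $n$ and $\kappa$.
- **Global solvability** (Theorem 3.7). Let $\mathcal F$ be a semialgebraic closed convex cone or the normal cone mapping of a convex polyhedron. If $T_x^{-1}$ is pseudo-Lipschitz around every point of its graph, with no uniformity, then $\mathcal D(x)\ne\emptyset$.

Hoffman's bound [14] concerns affine systems. For convex inequalities, error bounds are known under Slater and recession conditions [6, 15]. Corollary 3.2 gives a necessary and sufficient condition without convexity. Control of a higher derivative by a structural assumption underlies Nesterov's superfast methods for convex minimization [17]; see [28] for Jacobian-based methods for monotone equations under higher-order smoothness. We assume neither convexity nor monotonicity. Step 3 in the proof of Theorem 3.1 is a quantitative form of the classical lemma on members of maximal rank in a space of matrices [10].

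For square equations, Theorem 3.7 follows from Wang's midpoint argument [27] and the surjectivity of injective polynomial maps [3]. For affine variational inequalities it follows from [8, 25]. Its proof uses the pairing of points with multipliers from the topology of quadrics [1] and from Euler calculus [26]. Balreira [2] gave a related criterion for local diffeomorphisms. To our knowledge the rigidity results are new even for square equations.

Section 2 collects the definitions and tools. Section 3 contains the theorems and examples showing their limits. Section 4 summarizes the results and what remains open.

## 2. Preliminary results

We write $\mathbb B(x,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$. The excess is $e(C,D):=\sup_{u\in C}\operatorname{dist}(u,D)$.

Let $K$ be a closed convex cone, with projection $\Pi_K$ and polar

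$$K^\circ:=\{\lambda:\ \langle\lambda,w\rangle\le0\text{ for all }w\in K\}.$$

By Moreau's decomposition, $z-\Pi_Kz$ lies in $K^\circ$ and is orthogonal to $\Pi_Kz$, and

$$\operatorname{dist}(z,K)=\max\{\langle\lambda,z\rangle:\ \lambda\in K^\circ\cap\mathbb B\}.$$

The cone is *pointed* if $K\cap(-K)=\{0\}$. Equivalently, $K^\circ$ has nonempty interior. The cone $\{0\}$ is pointed.

A *quadratic map* has the form

$$Q(u)=Q(0)+Au+\tfrac12B(u,u),\tag{2.1}$$

with $A$ linear and $B$ symmetric and bilinear.

**Definition 2.1.** Let $T:X\rightrightarrows Y$, $\bar y\in T(\bar x)$ and $M>0$.

(a) $T^{-1}$ is *Lipschitz-like* on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$ if

$$e\big(T^{-1}(y_1)\cap\mathbb B(\bar x,r_{\bar x}),\,T^{-1}(y_2)\big)\le M\|y_1-y_2\|\quad\text{for all }y_1,y_2\in\mathbb B(\bar y,r_{\bar y}).$$

(b) $T^{-1}$ is *pseudo-Lipschitz* around $(\bar y,\bar x)$ with constant $M$ if (a) holds for some positive radii.

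(c) $T$ is *$M$-regular* on $U\subseteq X$ if, whenever $u\in U$, $y\in T(u)$ and $M'>M$, the mapping $T^{-1}$ is pseudo-Lipschitz around $(y,u)$ with constant $M'$.

The first lemma is the usual dual form of regularity.

**Lemma 2.2.** *Let $Q$ be differentiable at $u$ and let $K$ be a closed convex cone. Suppose that for every $M'>M$ one has $\operatorname{dist}(u,(Q+K)^{-1}(y))\le M'\|y-Q(u)\|$ for all $y$ near $Q(u)$. Then*

$$\|\nabla Q(u)^*\lambda\|\ge\|\lambda\|/M\quad\text{for all }\lambda\in K^\circ.\tag{2.2}$$

*Proof.* For small $t>0$ choose $u_t$ with $Q(u)+t\lambda\in Q(u_t)+K$ and $\|u_t-u\|\le M't\|\lambda\|$. Pairing with $\lambda$ gives

$$t\|\lambda\|^2\le\langle\lambda,Q(u_t)-Q(u)\rangle\le M't\|\lambda\|\,\|\nabla Q(u)^*\lambda\|+o(t).$$

Divide by $t$, and let $t\to0$ and $M'\to M$. □

Next we recall the elimination of indeterminacy by blowings-up with nonsingular centres. It is due to Hironaka [12]; see [4] for the real case.

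**Lemma 2.3.** *Let $P_0,\dots,P_N$ be real polynomials on $\mathbb R^m$ with $P_0\not\equiv0$, and let $O=\{P_0\ne0\}$. There are an $m$-dimensional real analytic manifold $\mathcal M$ without boundary and a proper analytic map $\pi:\mathcal M\to\mathbb R^m$ such that:*

(i) *$\pi^{-1}(O)$ is dense, and $\pi$ maps it diffeomorphically onto $O$;*

(ii) *$[P_0:\dots:P_N]\circ\pi$ extends to a continuous map $\mathcal M\to\mathbb{RP}^N$.*

A bounded rational function can be discontinuous, and its set of limit values at a point need not be convex or contractible. Nevertheless the Leray–Schauder principle holds for it without convexification. This matters below, because convex combinations of steps with small curvature can have large curvature.

**Lemma 2.4.** *In the setting of Lemma 2.3, suppose that $W=(P_1,\dots,P_N)/P_0$ is bounded on $O$. Let $\Gamma\subseteq\mathbb R^m\times\mathbb R^N$ be the closure of its graph, and let $\Psi:\Gamma\to\mathbb R^m$ be continuous. If the set*

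$$\{(\lambda,Z)\in\Gamma:\ \lambda=t\Psi(\lambda,Z)\text{ for some }t\in[0,1]\}$$

*is bounded, then $\lambda=\Psi(\lambda,Z)$ for some $(\lambda,Z)\in\Gamma$.*

*Proof.* Since $W$ is bounded and $\pi^{-1}(O)$ is dense, the extension in Lemma 2.3(ii) takes its values in a compact part of the affine chart. So $W\circ\pi$ has a continuous extension $\widetilde W:\mathcal M\to\mathbb R^N$, and $(\pi,\widetilde W)$ maps $\mathcal M$ into $\Gamma$.

Put $\Theta_t:=\pi-t\Psi(\pi,\widetilde W)$. All zeros of the maps $\Theta_t$, $t\in[0,1]$, lie in the preimage $\mathcal U$ under $\pi$ of a large open ball centred at $0$. The set $\mathcal U$ is relatively compact because $\pi$ is proper. Hence the degree modulo two [13] of $\Theta_t$ on $\mathcal U$ at $0$ is defined and independent of $t$.

For $t=0$ it equals the degree of $\pi$ at a point of $O$ close to $0$. Such a point is a regular value with exactly one preimage. So the degree is $1$, and $\Theta_1$ has a zero. □

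The remaining tools are needed only in Section 3.3. For a semialgebraic set, $\chi$ denotes the ordinary Euler characteristic and $\chi_c$ the additive one. We use the following standard facts; see [9] for the semialgebraic ones.

- **(E1)** $\chi_c$ is additive and invariant under semialgebraic homeomorphisms, and it equals $\chi$ on compact sets. Moreover $\chi_c(\mathbb R^k)=(-1)^k$ and $\chi_c((-\infty,0])=0$.
- **(E2)** If all fibres of a semialgebraic map $E\to E'$ have $\chi_c=a$, then $\chi_c(E)=a\,\chi_c(E')$.
- **(E3)** On a semialgebraic topological $k$-manifold without boundary, $\chi_c=(-1)^k\chi$ (Poincaré duality).
- **(E4)** A continuous semialgebraic real function is a trivial fibration over each interval of the complement of a finite set (Hardt's theorem).

**Lemma 2.5.** *Let $q$ be a real quadratic function, $P$ a finite union of closed convex polyhedra, and $a\in\mathbb R$. For all small $\sigma>0$,*

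$$\chi(P\cap\{a\le q\le a+\sigma\})=\chi(P\cap\{q=a\}).$$

*Proof.* By the Mayer–Vietoris sequence we may assume that $P$ is a single nonempty convex polyhedron. For $z\in P$ put $\rho(z):=\operatorname{dist}(0,\nabla q(z)+N_P(z))$, and call $z$ stationary if $\rho(z)=0$. There are finitely many stationary values, since $q$ has at most one critical value on the affine hull of each face.

Polyhedral multifunctions are locally upper Lipschitz [24]. So there are $\rho_0,\ell>0$ such that every $z$ with $\rho(z)\le\rho_0$ lies within $\ell\rho(z)$ of a stationary point $z^*$. We have

$$\langle\nabla q(z^*),z-z^*\rangle\ge0,\qquad\langle\nabla q(z),z-z^*\rangle\le\rho(z)\|z-z^*\|.$$

Expanding $q$ at $z^*$ and at $z$ gives $|q(z)-q(z^*)|\le\ell'\rho(z)^2$ for a constant $\ell'$.

Take $\sigma$ so small that $[a-2\sigma,a+2\sigma]$ contains no stationary value other than $a$. If $a<q(z)\le a+\sigma$, then $|q(z)-q(z^*)|\ge q(z)-a$ for every stationary $z^*$. Hence there is $\gamma>0$ with

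$$\rho(z)\ge\gamma\sqrt{q(z)-a}\quad\text{on }P\cap\{a<q\le a+\sigma\}.$$

We now use Łojasiewicz's retraction argument. The inclusion $-\dot z\in\nabla q(z)+N_P(z)$ defines a continuous semiflow on $P$, along which $\frac d{dt}q=-\|\dot z\|^2$ almost everywhere [5]. Since $\|\dot z\|\ge\rho(z)$, while $a<q\le a+\sigma$ we have

$$\tfrac d{dt}(q-a)\le-\gamma^2(q-a),\qquad\tfrac d{dt}\sqrt{q-a}\le-\tfrac\gamma2\|\dot z\|.$$

So the trajectory from $z$ reaches or converges to the level $a$, and its length up to that level is at most $\frac2\gamma\sqrt{q(z)-a}$.

For $\tau\in[0,1]$, send $z$ to the point of this trajectory at the level $a+(1-\tau)(q(z)-a)$, keeping points of the level $a$ fixed. This map is continuous where $\tau<1$ and $q(z)>a$, because $q$ decreases strictly. The length bound gives continuity at the remaining points. We obtain a deformation retraction of the first set onto the second. □

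## 3. Analysis of the quadratic model

This section first establishes the existence of Newton steps with controlled curvature. We then derive semilocal criteria for Newton's method, and finally turn to global solvability.

### 3.1. Newton steps with controlled curvature

For a quadratic map (2.1) and $\lambda\in Y$, let $H(\lambda)$ be the symmetric matrix defined by $\langle H(\lambda)u,v\rangle=\langle\lambda,B(u,v)\rangle$. It is linear in $\lambda$, and

$$\nabla Q(u)^*\lambda=A^*\lambda+H(\lambda)u.$$

**Theorem 3.1.** *Let $K\subseteq\mathbb R^m$ be a pointed closed convex cone, and let $\kappa,\varepsilon>0$. There is a constant $c=c(n,K,\kappa,\varepsilon)$ with the following property. Let $Q:\mathbb R^n\to\mathbb R^m$ be a quadratic map (2.1) such that*

(a) *$Q+K$ is $M$-regular on $\mathbb B(0,r)$;*

(b) *$M\|A\|\le\kappa$.*

*Then for every $y\in\mathbb R^m$ there is $d\in\mathbb R^n$ with*

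$$\|d\|\le M\|y\|,\qquad\operatorname{dist}(y,Ad+K)\le\varepsilon\|y\|,\qquad\|B(d,d)\|\le\frac{cM}r\|y\|^2.\tag{3.1}$$

*Proof.* Replacing $Q(u)$ by $(M/r)Q(ru)$ reduces the claim to $M=r=1$. By homogeneity it suffices to treat $\|y\|=1$.

Suppose that no constant $c$ exists. By Lemma 2.2, for each $j$ there are $A_j,B_j,y_j$ with $\|A_j\|\le\kappa$, $\|y_j\|=1$ and

$$\|A_j^*\lambda+H_j(\lambda)u\|\ge\|\lambda\|\quad\text{for all }\lambda\in K^\circ,\ u\in\mathbb B,\tag{3.2}$$

such that

$$\|d\|\le1\ \text{ and }\ \operatorname{dist}(y_j,A_jd+K)\le\varepsilon\quad\Longrightarrow\quad\|B_j(d,d)\|>j.\tag{3.3}$$

We may assume that $A_j\to A$ and $y_j\to y$. The sequence $B_j$ is unbounded, so we pass to the limit in bounded functions of it.

*Step 1. A coercivity estimate.* For $\lambda\ne0$ put

$$G_j(\lambda):=\|\lambda\|^2I+H_j(\lambda)^2,\qquad W_j(\lambda):=\|\lambda\|^2G_j(\lambda)^{-1},\qquad V_j(\lambda):=H_j(\lambda)G_j(\lambda)^{-1}.$$

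Then $0\preceq W_j(\lambda)\preceq I$. Diagonalizing $H_j(\lambda)$ shows that, for every $v\in\mathbb R^n$,

$$\langle W_j(\lambda)v,v\rangle=\min_{u\in\mathbb R^n}\big\{\|v+H_j(\lambda)u\|^2+\|\lambda\|^2\|u\|^2\big\}.$$

Take $v=A_j^*\lambda$ with $\lambda\in K^\circ$. If $\|u\|\le1$, the first term is at least $\|\lambda\|^2$ by (3.2). If $\|u\|>1$, the second term is. Therefore

$$\langle W_j(\lambda)A_j^*\lambda,A_j^*\lambda\rangle\ge\|\lambda\|^2\quad\text{for }\lambda\in K^\circ\setminus\{0\}.\tag{3.4}$$

*Step 2. A rational limit.* Let $\Delta_j$ be the polynomial $\det G_j$ divided by its maximum on the unit sphere. Then $\Delta_j$ and the entries of $\Delta_jW_j$ are forms of degree $2n$. The entries of $\Delta_jV_j$ are forms of degree $2n-1$. All of these are bounded by $1$ on the unit sphere. After passing to a subsequence their coefficients converge, and $\Delta:=\lim\Delta_j$ is not identically zero.

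Let $O:=\{\Delta\ne0\}$; note that $0\notin O$. At every point of $O$, the functions $W_j$, $V_j$ and their first derivatives converge. The limit $W:=\lim W_j$ is a bounded rational matrix function with denominator $\Delta$. Let $\Gamma$ be the closure of its graph. Passing to the limit in (3.4), and then to the closure, we find for $(\lambda,Z)\in\Gamma$ that

$$0\preceq Z\preceq I,\qquad\text{and}\qquad\langle ZA^*\lambda,A^*\lambda\rangle\ge\|\lambda\|^2\ \text{ if }\lambda\in\operatorname{int}K^\circ.\tag{3.5}$$

*Step 3. Bounded curvature for $\lambda\in O$.* We claim that

$$\sup_j\|W_j(\lambda)H_j(\mu)W_j(\lambda)\|<\infty\quad\text{for all }\lambda\in O,\ \mu\in\mathbb R^m.\tag{3.6}$$

Consider the complex matrices

$$U_j(\lambda):=\big(\|\lambda\|I+iH_j(\lambda)\big)^{-1}=\|\lambda\|^{-1}W_j(\lambda)-iV_j(\lambda).$$

Their norm is at most $1/\|\lambda\|$. By Step 2, their derivatives at $\lambda$ in the direction $\mu$ are bounded in $j$. These derivatives equal

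$$-U_j\Big(\frac{\langle\lambda,\mu\rangle}{\|\lambda\|}I+iH_j(\mu)\Big)U_j.$$

Hence $U_jH_j(\mu)U_j$ is bounded in $j$. Since $W_j=\|\lambda\|^2\overline U_jU_j=\|\lambda\|^2U_j\overline U_j$, we have

$$W_jH_j(\mu)W_j=\|\lambda\|^4\,\overline U_j\big(U_jH_j(\mu)U_j\big)\overline U_j,$$

which proves (3.6).

*Step 4. Solving the linearized inclusion.* Put $\delta:=\varepsilon/(2+2\kappa)$. Since $K$ is pointed, $K^\circ\cap\mathbb B$ has a finite $\delta$-net consisting of interior points of $K^\circ$. Let $P$ be the convex cone generated by this net. Then $P$ is closed, $P\setminus\{0\}\subseteq\operatorname{int}K^\circ$, and

$$\operatorname{dist}(w,K)\le\delta\|w\|\quad\text{for all }w\in P^\circ.\tag{3.7}$$

Define $\Psi:\Gamma\to\mathbb R^m$ by

$$\Psi(\lambda,Z):=\Pi_P(\lambda+y-AZA^*\lambda).$$

Suppose that $\lambda=t\Psi(\lambda,Z)\ne0$ with $t\in(0,1]$, and put $d:=ZA^*\lambda$. Then $\lambda\in\operatorname{int}K^\circ$, and Moreau's decomposition gives

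$$\|\lambda\|^2=t\langle\lambda,\lambda+y-Ad\rangle.$$

Since $t\le1$, it follows that $\langle\lambda,Ad\rangle\le\langle\lambda,y\rangle\le\|\lambda\|$. By (3.5) and $Z^2\preceq Z$,

$$\max\{\|\lambda\|^2,\|d\|^2\}\le\langle\lambda,Ad\rangle\le\|\lambda\|.$$

Thus $\|\lambda\|\le1$ and $\|d\|\le1$. These bounds are trivial if $\lambda=0$.

Lemma 2.4 now gives $(\lambda,Z)\in\Gamma$ with $\lambda=\Psi(\lambda,Z)$. For the corresponding $d$ we have $\|d\|\le1$ and $y-Ad\in P^\circ$. As $\|y-Ad\|\le1+\kappa$, (3.7) yields $\operatorname{dist}(y,Ad+K)\le\varepsilon/2$.

*Step 5. The contradiction.* Let $\varrho(v):=v/\max\{1,\|v\|\}$. The pair $(\lambda,Z)$ is a limit of points of the graph of $W$. So there is $\lambda'\in O$ with

$$\operatorname{dist}\big(y,\,A\varrho(W(\lambda')A^*\lambda')+K\big)<\varepsilon.$$

Put $d_j:=\varrho(W_j(\lambda')A_j^*\lambda')$. For large $j$, the vector $d_j$ satisfies both hypotheses in (3.3). On the other hand, for every $\mu$,

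$$|\langle\mu,B_j(d_j,d_j)\rangle|\le\kappa^2\|\lambda'\|^2\,\|W_j(\lambda')H_j(\mu)W_j(\lambda')\|.$$

By (3.6), the sequence $B_j(d_j,d_j)$ is bounded. This contradicts (3.3). □

The proof uses assumption (a) only through (2.2), which is the quantitative form of Robinson's constraint qualification. When (a) holds on the whole space, both $\varepsilon$ and $\kappa$ disappear from the conclusion.

**Corollary 3.2.** *Let $Q:\mathbb R^n\to\mathbb R^m$ be a quadratic map (2.1), $K$ a pointed closed convex cone and $M>0$. The following are equivalent.*

(i) *$Q+K$ is $M$-regular on $\mathbb R^n$.*

(ii) *$\operatorname{dist}(x,(Q+K)^{-1}(y))\le M\operatorname{dist}(y,Q(x)+K)$ for all $x$ and $y$.*

(iii) *For all $x$ and $y$ there is $d$ with*

$$y\in Q(x)+\nabla Q(x)d+K,\qquad B(d,d)=0,\qquad\|d\|\le M\operatorname{dist}(y,Q(x)+K).$$

*In particular, a quadratic bijection of $\mathbb R^n$ with Lipschitz inverse is affine.*

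*Proof.* A step as in (iii) satisfies $y\in Q(x+d)+K$, so (iii) implies (ii). Clearly (ii) implies (i).

Assume (i) and fix $x,y$. Write $y-Q(x)=v+w$ with $w\in K$ and $\|v\|=\operatorname{dist}(y,Q(x)+K)$. Apply Theorem 3.1 to $Q(x+\cdot)$ and $v$, with any fixed $\kappa>M\|\nabla Q(x)\|$. The resulting steps lie in the compact ball $\mathbb B(0,M\|v\|)$. Letting first $r\to\infty$ and then $\varepsilon\to0$, we obtain $d$ in this ball with $B(d,d)=0$ and $v\in\nabla Q(x)d+K$. This proves (iii).

If $m=n$ and $K=\{0\}$, then (iii) shows that $A$ is invertible and that $B(A^{-1}v,A^{-1}v)=0$ for all $v$. Hence $B=0$. □

**Example 3.3.** Let $\gamma\ge1$ be arbitrarily large.

(a) *The shortest Newton step is not the right one.* The function $Q(u)=u_1+u_2+\gamma u_2^2$ is $1$-regular on $\mathbb R^2$. The shortest Newton step from $0$ for $Q(u)=y$ is $(y/2,y/2)$, and it leaves the residual $\gamma y^2/4$. The step of Corollary 3.2 is $(y,0)$.

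(b) *The constant $c$ must depend on $\kappa$.* The map $Q(u)=(u_1,\gamma(u_2-u_1^2))$ is $3$-regular on $\mathbb B$. For $K=\{0\}$, $y=(1,0)$ and $\varepsilon=1/2$, the second condition in (3.1) forces $\|B(d,d)\|\ge\gamma/2$.

(c) *The degree two is essential.* The cubic $u+\gamma u^3$ is $1$-regular on $\mathbb R$ and is not affine.

(d) *Theorem 3.1 does not extend to variational inequalities.* The mapping $u\mapsto u+\gamma u^2+N_{[0,\infty)}(u)$ has a $1$-Lipschitz inverse.

### 3.2. Semilocal convergence of Newton's method

For $p\in(0,1]$, we say that $\nabla^2f$ is *$(L,p)$-Hölder continuous* on a set if $\|\nabla^2f(u)-\nabla^2f(v)\|\le L\|u-v\|^p$ there. For systems of inequalities, the tolerance in Theorem 3.1 can be absorbed by the cone.

**Corollary 3.4.** *Let $\mathcal F\equiv K$, where $K$ is a pointed closed convex cone containing a ball $\mathbb B(w,2\beta)$ with $\|w\|=1$ and $\beta>0$. Suppose that $T_x$ is $M$-regular on $\mathbb B(x,r)\subseteq\Omega$, that $\nabla^2f$ is $(L,p)$-Hölder continuous there, and that $M\|\nabla f(x)\|\le\kappa$. Put*

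$$\delta:=\operatorname{dist}(0,f(x)+K),\qquad s:=2M\delta/\beta,\qquad c:=c(n,K,\kappa,\beta).$$

*If $s\le r$ and $cs/r+MLs^{1+p}\le\beta$, then there is $d\in\mathcal S(x)$ with $\|d\|\le s$ such that $x+d$ solves (1.1).*

*Proof.* Let $A=\nabla f(x)$ and $t=2\delta/\beta$. Apply Theorem 3.1 with $y=-tw$ and $\varepsilon=\beta$. The step satisfies $\|d\|\le s$ and $-Ad\in tw+\beta t\,\mathbb B+K$. Also $-f(x)\in K+\delta\mathbb B$. Since $\beta t+2\delta=2\beta t$, we obtain

$$-f(x)-Ad-\xi\in K\quad\text{whenever }\|\xi\|\le\delta.$$

The choice $\xi=0$ gives $d\in\mathcal S(x)$. For $\xi=f(x+d)-f(x)-Ad$, Taylor's formula and (3.1) give

$$\|\xi\|\le\frac{cMt^2}{2r}+\frac L2s^{2+p}=\frac t2\Big(\frac{cs}r+MLs^{1+p}\Big)\le\delta.$$

Hence $-f(x+d)\in K$. □

For square systems a different argument gives an explicit constant. It needs only the Lipschitz-like hypothesis of [21], which concerns right-hand sides near $\bar y$.

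**Theorem 3.5.** *Let $m=n$, $\mathcal F\equiv\{0\}$ and $\bar y=f(\bar x)$. Suppose that $T_{\bar x}^{-1}$ is Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$. Put*

$$\kappa:=M\|\nabla f(\bar x)\|,\qquad\theta:=(1+2\kappa)^n,\qquad r:=\min\{r_{\bar x},Mr_{\bar y}\}.$$

*Then*

$$\|\nabla^2f(\bar x)\|\le\frac{4\theta^4}{Mr}.$$

*Proof.* Write $Q(u):=M(T_{\bar x}(\bar x+u)-\bar y)=Au+E(u)$, where $E$ is homogeneous of degree two and $\|A\|=\kappa$. Then $Q^{-1}$ is Lipschitz-like on $\mathbb B(0,r)$ relative to $\mathbb B(0,r)$ with constant $1$. Lemma 2.2 at $u=0$ gives $\kappa\ge1$, so $\theta\ge\max\{3,\kappa\}$.

Let $b:=\max_{\|u\|=1}\|E(u)\|$. By polarization, $2b=M\|\nabla^2f(\bar x)\|$. Suppose, contrary to the claim, that $br>2\theta^4$, and put

$$R:=\theta^2/b<r/(2\theta^2).$$

For $\|u\|\le R$ we have $\|Q(u)\|\le(\kappa+\theta^2)R<r$. By Lemma 2.2, all singular values of the square matrix $\nabla Q(u)$ are then at least $1$. The identity $Q(u)-Q(v)=\nabla Q(\frac{u+v}2)(u-v)$ gives

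$$\|u-v\|\le\|Q(u)-Q(v)\|\quad\text{for }u,v\in\mathbb B(0,R).\tag{3.8}$$

Fix $x$ with $\|x\|=R/\theta$. For $k=0,\dots,n$ define

$$s_k:=\big((1+2\kappa)^k-1\big)\|x\|,\qquad\Sigma_k:=\{u\in\mathbb B(0,R):\ \|Q(u)-Q(x)\|\le s_k\}.$$

Note that $\|x\|+s_n=R$ and $\|Q(x)\|+s_n\le3R<r$. By the Lipschitz-like property, each point of $\mathbb B(Q(x),s_k)$ has a preimage within $s_k$ of $x$, hence in $\mathbb B(0,R)$. By (3.8), $Q$ therefore maps $\Sigma_k$ homeomorphically onto $\mathbb B(Q(x),s_k)$. In particular $\Sigma_k$ is contractible.

Since $E$ is even, $Q(-u)=Q(u)-2Au$. For $u\in\Sigma_k$ and $k<n$, this and (3.8) give

$$\|Q(-u)-Q(x)\|\le s_k+2\kappa(\|x\|+s_k)=s_{k+1}.$$

Thus $\Sigma_k\cup(-\Sigma_k)\subseteq\Sigma_{k+1}$.

We construct odd continuous maps $h_k:\mathbb S^k\to\Sigma_k\cup(-\Sigma_k)$ by induction, starting with $h_0(\pm1)=\pm x$. The map $h_k$ takes its values in the contractible set $\Sigma_{k+1}$. So it extends to a map from the upper hemisphere of $\mathbb S^{k+1}$ into $\Sigma_{k+1}$. Oddness then defines $h_{k+1}$ on the lower hemisphere.

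By the Borsuk–Ulam theorem [16], $h_n:\mathbb S^n\to\mathbb R^n$ has a zero. Hence $0\in\Sigma_n$, which means that $\|Q(x)\|\le s_n<R$. The same holds for $-x$, and so

$$\|E(x)\|=\tfrac12\|Q(x)+Q(-x)\|<R\quad\text{whenever }\|x\|=R/\theta.$$

But the maximum of $\|E\|$ on this sphere is $bR^2/\theta^2=R$, a contradiction. □

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $\nabla^2f$ be $(L,p)$-Hölder continuous on $\mathbb B(\bar x,r)\subseteq\Omega$, and put $s:=2M\|f(\bar x)\|$. If*

$$4\theta^4s/r+MLs^{1+p}<1,$$

*then Newton's method started at $\bar x$ converges quadratically to a zero of $f$ in $\mathbb B(\bar x,s)$.*

*Proof.* By Lemma 2.2, $\|\nabla f(\bar x)^{-1}\|\le M$, so the first Newton step has length at most $s/2$. By Theorem 3.5, $\nabla f$ is Lipschitz on $\mathbb B(\bar x,s)$ with constant $\Lambda=4\theta^4/(Mr)+Ls^p$. The hypothesis says that $M\Lambda s/2<1/2$, so the Newton–Kantorovich theorem [18] applies. □

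### 3.3. Global solvability of the model

Regularity at each point, without a uniform constant, does not force rigidity: Example 3.3(b) is a nonaffine diffeomorphism of $\mathbb R^2$. It does force solvability.

**Theorem 3.7.** *Let $Q:\mathbb R^n\to\mathbb R^m$ be quadratic, and suppose that $(Q+\mathcal F)^{-1}$ is pseudo-Lipschitz around every point of its graph.*

(i) *If $\mathcal F\equiv K$ is a semialgebraic closed convex cone, then $y\in Q(u)+\mathcal F(u)$ has a solution for every $y$.*

(ii) *If $m=n$ and $\mathcal F=N_C$ for a nonempty convex polyhedron $C$, then it has exactly one solution for every $y$.*

*Proof.* (i) Fix $y$ and consider the semialgebraic set

$$E:=\{(u,\lambda)\in\mathbb R^n\times(K^\circ\cap\mathbb S^{m-1}):\ \langle\lambda,Q(u)-y\rangle\le0\}.$$

For fixed $\lambda$, the function $q=\langle\lambda,Q-y\rangle$ has no critical point, by Lemma 2.2. So $A^*\lambda$ is not in the range of $H(\lambda)$, and some $v\in\ker H(\lambda)$ has $\langle A^*\lambda,v\rangle=1$. Then $q(u+tv)=q(u)+t$. Hence $\{q\le0\}\cong\{q=0\}\times(-\infty,0]$ has $\chi_c=0$, and $\chi_c(E)=0$ by (E2).

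Suppose that there is no solution. For each $u$, separation gives $\lambda_0\in K^\circ$ with $\langle\lambda_0,Q(u)-y\rangle<0$. The fibre of $E$ over $u$ is the intersection of the sphere with a closed convex cone that contains $\lambda_0$ but not $-\lambda_0$. It is therefore compact and contractible. By (E2), $\chi_c(E)=(-1)^n$, a contradiction.

(ii) The graph $P$ of $N_C$ is a finite union of closed convex polyhedra. The map $(u,w)\mapsto u+w$ is a semialgebraic homeomorphism of $P$ onto $\mathbb R^n$.

For a continuously differentiable map plus a polyhedral normal cone mapping, a pseudo-Lipschitz inverse is locally single-valued and Lipschitz [8]. Hence $\Phi(u,w):=Q(u)+w$ is a local homeomorphism from $P$ to $\mathbb R^n$. Its fibre over $y$ is discrete and semialgebraic, so it consists of a finite number $\nu$ of points.

Fix $\lambda\in\mathbb S^{n-1}$, and put $q:=\langle\lambda,\Phi-y\rangle$ and $P_a:=P\cap\{q=a\}$. Locally on $P$, the function $q$ is a coordinate. So $P_a$ is a topological $(n-1)$-manifold, and $P\cap\{a\le q\le a+\sigma\}$ is a manifold with boundary. The latter is homotopy equivalent to its interior.

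For small $\sigma$, (E4) shows that this interior is homotopy equivalent to $P_{a'}$ for every $a'\in(a,a+\sigma)$. Lemma 2.5 now gives $\chi(P_a)=\chi(P_{a'})$. The same argument applies to $-q$, so $\chi(P_a)$ is locally constant in $a$, hence constant. By (E3), (E2) and (E1),

$$\chi_c(P\cap\{q\le0\})=0.$$

Consequently the set

$$E:=\{(z,\lambda)\in P\times\mathbb S^{n-1}:\ \langle\lambda,\Phi(z)-y\rangle\le0\}$$

has $\chi_c(E)=0$. Its fibre over $z$ is a closed hemisphere if $\Phi(z)\ne y$, and the whole sphere otherwise. Therefore

$$0=\big((-1)^n-\nu\big)+\nu\big(1-(-1)^n\big)=(-1)^n(1-\nu),$$

and $\nu=1$. □

Pinchuk's non-injective polynomial local diffeomorphism [19] shows that part (ii) fails for polynomials of arbitrary degree, even when $C=\mathbb R^2$.

## 4. Conclusion

In finite dimensions, a Lipschitz-like hypothesis on the quadratic model restricts the model far more than its form suggests.

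- For conic systems with a pointed cone, uniform regularity over a ball yields inexact Newton steps whose curvature is bounded independently of $\|\nabla^2f\|$. Uniform regularity over the whole space yields a Newton step that solves the subproblem of Algorithm 1 exactly.
- For square equations, the hypothesis of [21] bounds $\nabla^2f$ itself. With a Hölder second derivative, Newton's method then has a semilocal criterion in terms of $M$, $L$ and the radii, at the cost of a factor depending only on $n$ and $M\|\nabla f(\bar x)\|$.
- For semialgebraic convex cones and polyhedral variational inequalities, regularity of the model at every point guarantees that $\mathcal D(x)$ is nonempty.

Several questions remain open. The constant in Theorem 3.1 is not explicit, and the one in Theorem 3.5 is exponential in $n$. We do not know whether either can be made independent of the dimension. For underdetermined equations that are regular only on a ball, we control a single Newton step and not the whole iteration. Finally, the proof of Theorem 3.1 gives no efficient procedure for finding that step.
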